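# On the Existence of Decentralised Equilibria in Heterogeneous Markov Games: A Dimension-Free Characterisation

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean-field methods are used in multi-agent reinforcement learning because they produce approximate Nash equilibria in which each player looks only at its own state. Existing guarantees need symmetry, a limiting model or monotonicity, and those for the mean-field solution deteriorate as the state space grows. We determine when such equilibria exist without these conditions. Consider a Markov game with $N$ distinct players and horizon $H$, in which player $j$ can change the reward and transition law of player $i$ by at most $\Lambda_{ij}$. Let $\rho$ be the largest Euclidean norm of a row of $\Lambda(I+\Lambda)^{H-1}$. We prove that some profile of local Markov policies has Nash gap $\mathcal O(H^{7/2}\rho\sqrt{\log A})$, where $A$ is the number of actions. The bound holds against deviators who observe everything, and it does not depend on the state spaces. For every matrix $\Lambda$, we construct a four-state game in which all local profiles have gap $\Omega(\min\{1,\rho\}/H^4)$. Finally, given a finite model class $\mathcal M$, we learn such an equilibrium with a number of simulator calls that is nearly linear in $N$, in the number of local states, and in $\log|\mathcal M|$.

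**Keywords:** multi-agent learning, Markov games, heterogeneous systems, decentralised policies, approximation guarantees

## 1 Introduction

The joint state space of a Markov game grows exponentially with the number of players. In a large game, a general equilibrium policy is therefore too big to store or learn, and executing it requires each player to watch all the others. A *local* policy, which maps a player's own state to its action, has neither defect. It is a credible solution only if no player would gain much by looking at the rest of the system.

The standard justification for local policies is the mean-field game (MFG). If the players are identical and interact through their empirical distribution, that distribution is nearly deterministic, and each player faces a single-agent problem. Yardim, Goldman and He (2024) asked when this approximation is accurate. They gave upper and lower bounds for symmetric games on a fixed state space.

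This leaves out many systems of interest. Players may all be different. They may interact over a sparse directed network, or through functions that are not averages. A player may also have more possible states than there are players, in which case the empirical distribution need not be close to its limit. To our knowledge, only sufficient conditions for special classes were known, and the following question was open: *which patterns of interaction guarantee an approximate Nash equilibrium in local policies?* We answer it for every influence matrix, up to factors polynomial in the horizon and logarithmic in the number of actions.

### 1.1 Key Contributions

We show that the answer is governed by one number,
$$\rho=\max_i\big\|\Lambda_i(I+\Lambda)^{H-1}\big\|_2,$$
where $\Lambda_i$ is the $i$-th row of the influence matrix. Every game has a local profile with gap at most $6H^{7/2}\rho\sqrt{\ln A}$ (Theorem 1). The proof does not approximate the population by a deterministic or product law, which can be impossible on large state spaces. It uses a covariance inequality in which the number of states does not appear (Lemma 8).

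We prove a matching lower bound for each individual $\Lambda$ (Theorem 2). For uniform influences, we also show that a public summary of the population needs $\Omega(\min\{\rho^2,N\})$ bits to restore a small gap when $\rho$ is large (Theorem 3).

Three consequences follow (Corollary 4).

- Influences of order $1/N$ give the rate $N^{-1/2}$ for any amount of heterogeneity and any state space.
- For fixed $H$, the threshold for a uniform influence is $N^{-1+1/(2H)}$.
- On large Ramanujan graphs, a degree polynomial in $H$ suffices. Other graphs require a degree exponential in $H$.

Lastly, we give a learning algorithm whose sample complexity involves only local state and action spaces (Theorem 5).

## 2 Related Work

**Symmetric Games:** Local equilibria appear as oblivious equilibria in Weintraub et al. (2008). Saldi et al. (2018) prove asymptotic guarantees for discrete-time MFGs, and Carmona and Delarue (2013) obtain dimension-dependent rates for diffusions. Yardim, Goldman and He (2024) prove an $N^{-1/2}$ rate on a fixed state space and show that the MFG solution can need exponentially many players in $H$. Their lower bound concerns that particular solution, against local deviations. Ours concerns all local profiles, against informed deviations. See Guo and Laurière (2026) for a survey.

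**Heterogeneous Populations:** Mondal et al. (2022) approximate cooperative systems with classes of sizes $N_k$ within $\mathcal O\big((\sqrt{|\mathcal X|}+\sqrt{|\mathcal U|})\sum_k\sqrt{N_k}/N\big)$. Yardim and He (2024) treat nearly symmetric games, with a bias proportional to the asymmetry. Graphon games are studied by Cui and Koeppl (2022), Lacker and Soret (2023) and Djete (2026). Cirant, Jackson and Redaelli (2025) compare distributed and closed-loop equilibria of non-symmetric differential games under semi-monotonicity. We need no classes, limiting model or monotonicity.

**Large One-Shot Games:** Kalai (2004) and Deb and Kalai (2015) show that equilibria of large Bayesian games survive the revelation of types and actions. Azrieli and Shmaya (2013) identify the influence scale $N^{-1/2}$, up to logarithms, for pure approximate equilibria. The case $H=1$ of Theorem 1 is their concentration argument.

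**Techniques:** We follow Mondal et al. (2022) in combining a one-step second-moment bound for conditionally independent, non-identical agents with a Lipschitz recursion over time. They sum deviations over states and pay $\sqrt{|\mathcal X|}$, whereas we sum covariances. Scalar covariance and concentration bounds in terms of an influence matrix are classical (Föllmer, 1982; Külske, 2003). For independent coordinates, Lemma 8(b) is a form of the theorem that total variation stability implies generalisation (Bassily et al., 2016). Freezing one player is the cavity method of statistical physics. Amplifying sampling noise to get a lower bound appears in Yardim, Goldman and He (2024). Halving a model class at a policy chosen by a fixed point is due to Huang, He and Krause (2024), who treat single-type and multi-type MFGs.

## 3 Model for Heterogeneous Markov Games

Player $i\in[N]$ has a finite state set $\mathcal X_i$ and an action set $\mathcal U_i$ with $|\mathcal U_i|\le A$, where $A\ge2$. At step $h\in[H]$, its state-action pair is $z_{i,h}=(x_{i,h},u_{i,h})$. We write $z_h=(z_{j,h})_{j\in[N]}$. The player receives $r_{i,h}(z_h)\in[0,1]$ and, if $h<H$, moves to $x_{i,h+1}\sim P_{i,h}(\cdot\mid z_h)$.

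**Assumption 1.** The initial states are independent. Given the history up to $z_h$, the next states are independent.

**Assumption 2.** The matrix $\Lambda\in[0,1]^{N\times N}$ has zero diagonal. Whenever $j\ne i$ and $z,z'$ differ only in coordinate $j$,
$$|r_{i,h}(z)-r_{i,h}(z')|\le\Lambda_{ij},\qquad \mathrm{TV}\big(P_{i,h}(\cdot\mid z),P_{i,h}(\cdot\mid z')\big)\le\Lambda_{ij}.$$

Assumption 1 is the usual absence of common noise. Assumption 2 only names the influences, since every game satisfies it for some $\Lambda$. A player's dependence on its own state and action is unrestricted. We put
$$G=I+\Lambda,\qquad \rho_i=\|\Lambda_iG^{H-1}\|_2,\qquad\rho=\max_i\rho_i .$$
Inequalities between vectors or matrices are entrywise. Since $G\ge I$,
$$\Lambda_iG^t\le\Lambda_iG^{H-1}\quad\text{for }0\le t\le H-1.\tag{1}$$

## 4 Policy, Nash Gap and Averaged MDP

### 4.1 Policy and Nash Gap

A *local* policy draws $u_{i,h}\sim\pi_{i,h}(\cdot\mid x_{i,h})$ using fresh private randomness. An *informed* policy may use the whole history $(z_1,\dots,z_{h-1},x_h)$. Let $J_i$ be the expected total reward of player $i$. Define
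$$\mathrm{Gap}_i(\pi)=\sup_{\sigma\text{ informed}}J_i(\sigma,\pi_{-i})-J_i(\pi),\qquad \mathrm{Gap}(\pi)=\max_i\mathrm{Gap}_i(\pi).$$
Thus $\mathrm{Gap}(\pi)\le\epsilon$ means that $\pi$ is an $\epsilon$-Nash equilibrium of the fully observed game.

### 4.2 Averaged MDP of a Player

Fix a local profile $\pi$, a player $i$ and an arbitrary pair $z_i^\circ$. Write $y=z_{-i}$. Given $z_h=z$, the other players' next pairs have the product law
$$K_h(y'\mid z)=\prod_{j\ne i}P_{j,h}(x_j'\mid z)\,\pi_{j,h+1}(u_j'\mid x_j').$$
The *reference chain* starts with $Y_1$ distributed as $z_{-i,1}$ and moves by $Y_{h+1}\sim K_h(\cdot\mid z_i^\circ,Y_h)$. It describes the others when player $i$ is frozen.

The *averaged Markov decision process* (MDP) of player $i$ has that player's states, actions and initial law, with
$$\bar r_h(x,u)=\mathbb E\,r_{i,h}(x,u,Y_h),\qquad \bar P_h(\cdot\mid x,u)=\mathbb E\,P_{i,h}(\cdot\mid x,u,Y_h).$$
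Let $\bar Q^*_{i,h}(x,u;\pi)$ be its optimal $Q$-function, and let $\overline{\mathrm{Gap}}_i(\pi)$ be the suboptimality of $\pi_i$ in it.

## 5 Local Policies as Approximate Nash Equilibria

**Theorem 1.** *Under Assumptions 1 and 2, every local profile $\pi$ and every player $i$ satisfy*
$$\mathrm{Gap}_i(\pi)\le\overline{\mathrm{Gap}}_i(\pi)+6H^{7/2}\sqrt{\ln A}\;\rho_i .$$
*Moreover, some local profile has $\overline{\mathrm{Gap}}_i(\pi)=0$ for all $i$.*

The MFG solution admits no such bound, even in symmetric games. Take $H=1$ and states uniform on a set of size $10N$. Let one action pay $1/2$, and let the other pay the total variation distance between the empirical state distribution and the uniform one. All influences are at most $1/N$. The MFG predicts that the second action pays $0$, but it always pays at least $0.9$.

Replacing the population by independent players with the correct marginals also fails. Start with states uniform on a set of size much larger than $N^2$, and let each player copy the state of a random other player. About $63\%$ as many distinct states as players then remain. Under the product of the marginals, almost all states are distinct. A reward with influences $1/N$ detects this difference. For this reason, the averaged MDP uses the joint law of $Y_h$.

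### 5.1 Proof Outline

The full proof is in Appendix A.

*Step 1:* Each transition multiplies a vector of Lipschitz constants by $G$ (Lemma 6). This controls how the informed value function depends on the other players (Lemma 7).

*Step 2:* Lipschitz functions of the reference chain concentrate (Lemma 8(a)). Hence maximisation over actions nearly commutes with averaging over the others.

*Step 3:* A player's next state is correlated with the others. Lemma 8(b) bounds the effect of this correlation on the continuation value, with no dependence on the number of states.

*Step 4:* Backward induction compares the informed and averaged values. Kakutani's theorem gives existence.

## 6 Lower Bounds

**Theorem 2.** *For every $\Lambda\in[0,1]^{N\times N}$ with zero diagonal and every $H\ge1$, there is a game satisfying Assumptions 1 and 2, with at most four states and two actions per player, in which every local profile has*
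$$\mathrm{Gap}(\pi)\ge\frac1{7000H}\min\Big\{\rho,\frac1{8H^3}\Big\}.$$

Let $\mathrm{Gap}^*$ be the supremum, over games with parameters $(\Lambda,H,A)$, of the smallest gap of a local profile. No gap exceeds $H$, so Theorems 1 and 2 give
$$\frac{\min\{1,\rho\}}{56000\,H^4}\le\mathrm{Gap}^*\le6H^{7/2}\sqrt{\ln A}\,\min\{1,\rho\}.\tag{2}$$
For fixed $H$ and $A$, a sequence of influence matrices therefore guarantees a vanishing gap if and only if $\rho\to0$.

When $\rho$ is large, one might try to broadcast a short summary of the population. Say that a profile *uses $b$ public bits* if each first action depends only on the player's own state, a common $b$-bit message, and randomness independent of the initial states. The message may be any function of the initial states and this randomness. Later actions are unrestricted.

**Theorem 3.** *There is a universal $c>0$ with the following property. Let $N\ge4$, let $\Lambda_{ij}=\lambda\in[1/N,1]$ for $i\ne j$, and let $0\le b\le N/512$ be an integer. For every $H$, there is a two-action game satisfying Assumptions 1 and 2 in which every profile that uses $b$ public bits has gap at least $c\min\{1,\rho/\sqrt{b+1}\}$.*

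For example, if $\lambda=1/(N-1)$, then $\rho$ has order $2^H/\sqrt N$. No communication is needed until $H$ is about $\frac12\log_2N$. Once $H\ge1+\log_2N$, a linear number of bits can be necessary.

## 7 Results for Dense, Multi-Class and Sparse Interactions

**Corollary 4.**

*(a) Suppose the players form classes of sizes $N_k$, and $\Lambda_{ij}\le L_k/N_k$ whenever $j$ is in class $k$. With $L=\sum_kL_k$,*
$$\rho\le(1+L)^{H-1}\Big(\sum_kL_k^2/N_k\Big)^{1/2}.$$
*In particular, $\Lambda_{ij}\le L/N$ gives $\rho\le L(1+L)^{H-1}/\sqrt N$.*

*(b) If $\Lambda_{ij}=\lambda$ for $i\ne j$, and $H,A$ are fixed, then $\mathrm{Gap}^*\to0$ as $N\to\infty$ if and only if $\lambda=o(N^{-1+1/(2H)})$.*

*(c) Let $\Lambda=LW$, where $W$ is the normalised adjacency matrix of a $d$-regular graph. If $W$ has norm at most $\beta$ on vectors orthogonal to the constants, then*
$$\rho\le\frac{L(1+L)^{H-1}}{\sqrt N}+\frac{L(1+L\beta)^{H-1}}{\sqrt d}.$$

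Players within a class in (a) need not be alike. The last case of (a) includes every game whose rewards and transitions are $L$-Lipschitz, in total variation, in the empirical state-action distribution.

Part (c) shows that degree alone does not decide the question. On a non-bipartite Ramanujan graph, $\beta\le2/\sqrt d$, so the second term is at most $3L/\sqrt d$ once $d\ge4L^2H^2$. The first term vanishes as $N$ grows. On a disjoint union of cliques of the same degree, $\rho\ge L(1+L)^{H-1}/\sqrt{d+1}$ for every $N$.

## 8 Learning a Decentralised Equilibrium

Suppose the game belongs to a known finite class $\mathcal M$ of games that satisfy Assumption 1 and share state and action sets. Let $S=\max_i|\mathcal X_i|$. A simulator call either draws an initial joint state or returns the rewards and a next joint state for a chosen $(h,z)$. A profile is *greedy* for a family of $Q$-functions if every $\pi_{i,h}(\cdot\mid x)$ is supported on maximising actions.

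**Algorithm 1: Median elimination.** The inputs are a tolerance $\alpha$ and a sample size $n$. Repeat the following steps.

1. For each local $\pi$, let $\tilde Q(\pi)$ be the entrywise lower median of $\bar Q^*(\pi)$ over the surviving models. Choose $\pi$ greedy for $\tilde Q(\pi)$.
2. For each $i$, each $h=H,\dots,1$ and each $(x,u)$, simulate $n$ fresh copies of $Y_h$ and of $x'\sim P_{i,h}(\cdot\mid x,u,Y_h)$. Let $\hat Q_{i,h}(x,u)$ be the average of $r_{i,h}(x,u,Y_h)+\max_{u'}\hat Q_{i,h+1}(x',u')$. The second term is omitted at $h=H$.
3. If $\|\hat Q-\tilde Q(\pi)\|_\infty\le\alpha$, return $\pi$. Otherwise, discard every model whose $\bar Q^*(\pi)$ differs from $\hat Q$ by more than $\alpha$ in some entry.

**Theorem 5.** *Let $\epsilon,\delta\in(0,1)$ and $R=1+\lfloor\log_2|\mathcal M|\rfloor$. Set $\alpha=\epsilon/(4H)$ and $n=\lceil8H^6\epsilon^{-2}\ln(2RNHSA/\delta)\rceil$. If the true game satisfies Assumption 2, then with probability at least $1-\delta$, Algorithm 1 makes $\mathcal O(RNSAH^2n)$ calls and returns a local profile with*
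$$\mathrm{Gap}(\pi)\le\epsilon+6H^{7/2}\sqrt{\ln A}\;\rho .$$

The joint spaces can have sizes $S^N$ and $A^N$, but neither enters the bound. The guarantee is statistical. We do not claim that the first step can be computed efficiently.

## 9 Conclusions

The row norms of $\Lambda(I+\Lambda)^{H-1}$ determine whether a pattern of influence guarantees an approximate Nash equilibrium in local policies. Neither symmetry nor a small state space is needed. Our bounds leave open the exact power of $H$ and the exact dependence on $A$.

The result is specific to equilibria. With uniform binary states and the common reward $\frac1N\sum_i\mathbf 1\{u_i=x_{i+1}\}$, indices taken cyclically, all influences are at most $2/N$. Yet local policies earn $1/2$ and a central controller earns $1$. A comparable characterisation for team optima remains to be found.

## Appendix A. Proof of Theorem 1

Fix $i$ and $\pi$. For a row vector $c\in\mathbb R_+^N$, call a function *$c$-Lipschitz* if changing the coordinate of player $j$ changes its value by at most $c_j$. For distribution-valued functions, the change is measured in total variation. Lemmas 6–8 are proved in Appendices D–F.

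### A.1 Continuity Lemmas

**Lemma 6.** *If $f(y)$ is $c$-Lipschitz, then $(K_hf)(z)=\sum_{y'}K_h(y'\mid z)f(y')$ is $cG$-Lipschitz in all $N$ coordinates of $z$.*

Define
$$Q_h(x,u,y)=r_{i,h}(x,u,y)+\sum_{x'}P_{i,h}(x'\mid x,u,y)\,\big[K_hV_{h+1}(x',\cdot)\big](x,u,y),\tag{3}$$
with the sum omitted at $h=H$. In the *optimal case*, $V_h(x,y)=\max_uQ_h(x,u,y)$. In the *on-policy case*, $V_h(x,y)=\sum_u\pi_{i,h}(u\mid x)Q_h(x,u,y)$. Put
$$c_{H+1}=0,\qquad c_h=(H-h+1)\Lambda_i+c_{h+1}G,\qquad \|c\|_{(h)}^2=\sum_{t=0}^{h-1}\|cG^t\|_2^2 .$$

**Lemma 7.** *In both cases, $Q_h(x,u,\cdot)$ and $V_h(x,\cdot)$ are $c_h$-Lipschitz. The numbers $\kappa_h=\|c_h\|_{(h)}$ satisfy $\sum_h\kappa_h\le H^{7/2}\rho_i$.*

### A.2 Approximation Lemma

**Lemma 8.** *(a) If $f_1,\dots,f_A$ are $c$-Lipschitz, then*
$$0\le\mathbb E\max_uf_u(Y_h)-\max_u\mathbb Ef_u(Y_h)\le\|c\|_{(h)}\sqrt{(\ln A)/2}.$$
*(b) Let $p(\cdot\mid y)$ be a $b$-Lipschitz family of distributions on a finite set, and let $W(x,\cdot)$ be $c$-Lipschitz for every $x$. Then*
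$$\Big|\sum_x\mathrm{Cov}\big(p(x\mid Y_h),W(x,Y_h)\big)\Big|\le\|b\|_{(h)}\|c\|_{(h)}.$$

### A.3 Proof of the Theorem

In each case, let $\bar Q_h,\bar V_h$ be the corresponding functions of the averaged MDP. Set
$$d_h=\max_x\big|\mathbb EV_h(x,Y_h)-\bar V_h(x)\big|,\qquad d_{H+1}=0.$$
Fix $h<H$ and $(x,u)$, and write $m=H-h+1$. We modify the expectation of (3) at $y=Y_h$ in two steps.

First, replace the bracketed term by
$$W(x',y)=\big[K_hV_{h+1}(x',\cdot)\big](z_i^\circ,y).$$
By Lemmas 6 and 7, this changes the value by at most $(c_{h+1}G)_i\le\kappa_h$. Each $W(x',\cdot)$ is $c_h$-Lipschitz.

Second, replace $\mathbb E\sum_{x'}P_{i,h}(x'\mid x,u,Y_h)W(x',Y_h)$ by $\sum_{x'}\bar P_h(x'\mid x,u)\,\mathbb EW(x',Y_h)$. Since $m\Lambda_i\le c_h$, Lemma 8(b) bounds the change by $\kappa_h^2/m$. Both expressions lie in $[0,m]$, so the change is at most $\min\{\kappa_h^2/m,m\}\le\kappa_h$.

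By the definition of the reference chain, $\mathbb EW(x',Y_h)=\mathbb EV_{h+1}(x',Y_{h+1})$. Therefore
$$\big|\mathbb EQ_h(x,u,Y_h)-\bar Q_h(x,u)\big|\le2\kappa_h+d_{h+1}.$$
This also holds at $h=H$, where the left side is zero.

In the on-policy case, averaging over $u$ gives $d_1\le2\sum_h\kappa_h$. In the optimal case, Lemma 8(a) gives $d_1\le\big(2+\sqrt{(\ln A)/2}\big)\sum_h\kappa_h$.

Now draw $x_{i,1}$ from its initial law, independently of $Y_1$. In the on-policy case, $\mathbb EV_1(x_{i,1},Y_1)=J_i(\pi)$. A deviator who sees even the current actions of the others faces an MDP with state $(x,y)$ and Bellman equation (3). Hence, in the optimal case, $\mathbb EV_1(x_{i,1},Y_1)$ bounds the reward of every informed policy. It follows that
$$\mathrm{Gap}_i(\pi)\le\overline{\mathrm{Gap}}_i(\pi)+\big(4+\sqrt{(\ln A)/2}\big)H^{7/2}\rho_i .$$
The factor in parentheses is at most $6\sqrt{\ln A}$ because $A\ge2$.

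For existence, local profiles form a product of simplices, and $\bar Q^*(\pi)$ is continuous in $\pi$. The profiles greedy for $\bar Q^*(\pi)$ form a nonempty convex set, and this correspondence has a closed graph. Kakutani's theorem gives a fixed point. At that point, each $\pi_i$ is optimal in its averaged MDP. ∎

## Appendix B. Proof of Theorem 2

A game with influences at most $t\Lambda$, for $t\le1$, also satisfies Assumption 2 with $\Lambda$. By scaling down, it suffices to assume $0<\rho\le1/(8H^3)$ and prove a gap of $\rho/(7000H)$. Fix $i$ with $\rho_i=\rho$.

### B.1 Helper Lemma

Let $\tau=1/H$ and $B=(1-\tau)I+\Lambda$. Write $[v]$ for $v$ clipped to $[-\tau,\tau]$. For $x\in\{\pm1\}^N$, define
$$F_j(x)=\sum_k\Lambda_{jk}x_k,\qquad M_j(x)=(1-\tau)x_j+[F_j(x)].$$
The *sign chain* moves from $x$ to a vector of independent signs with means $M_j(x)$. Flipping $x_k$, for $k\ne j$, changes the law of sign $j$ by at most $\Lambda_{jk}$ in total variation.

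We identify each function on $\{\pm1\}^N$ with its multilinear extension. Thus $f(m)$ is the expectation of $f$ under independent signs with mean vector $m$. Let $T$ be the transition operator, so that $Tf(x)=f(M(x))$ at each vertex $x$. Put $f_t=T^t[F_i]$, and let $\mathbf e_i$ be the $i$-th unit column vector. The next lemma is proved in Appendix G.

**Lemma 9.** *For $0\le t\le H-1$ and all $k$, we have $0\le\partial_kf_t\le(\Lambda_iG^t)_k$ on $[-1,1]^N$. If $m\in[-1,1]^N$ and $|m|\le G^{H-1-t}\mathbf e_i$, then*
$$\partial_kf_t(m)\ge\tfrac16(\Lambda_iG^t)_k .$$

### B.2 Proof of the Theorem

Let $a=\Lambda_iG^{H-1}$ and $s^2=\sum_{k\ne i}a_k^2$. Either $s\ge\rho/2$ or $a_i\ge\rho/2$.

In both constructions, a state consists of a sign and a stored bet, and actions do not affect signs. Player $i$ places a bet $w\in\{\pm1\}$ through its action at a specified step. At step $H$, it receives
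$$\tfrac12+\tfrac14w\big([F_i(x_H)]-\theta\big),\qquad\theta=\mathbb E\,[F_i(x_H)].$$
All other rewards are zero. This reward lies in $[0,1]$ and satisfies Assumption 2. The player's state will be deterministic at the betting step. Under a local policy, $w$ is then independent of the signs, so the player earns exactly $1/2$.

*Case 1: $s\ge\rho/2$.* Start the sign chain at step 1, with sign $i$ equal to $+1$ and the others uniform. The bet is placed at step 1. An informed player gains $\frac14\mathbb E|Z|$, where $Z=f_{H-1}(x_1)-\theta$.

For $k\ne i$, Lemma 9 gives $\mathbb E(Zx_{k,1})=\partial_kf_{H-1}(\mathbf e_i)\ge a_k/6$. Bessel's inequality yields $\mathbb EZ^2\ge s^2/36$. The upper bound in Lemma 9 and McDiarmid's inequality give $\mathbb P(|Z|>v)\le2\exp(-v^2/(2s^2))$, so $\mathbb EZ^4\le16s^4$. By Hölder's inequality,
$$\mathbb E|Z|\ge\frac{(\mathbb EZ^2)^{3/2}}{(\mathbb EZ^4)^{1/2}}\ge\frac s{864}.$$
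The gap is at least $\rho/6912$.

*Case 2: $a_i\ge\rho/2$.* Here $H\ge2$, because $\Lambda_{ii}=0$. Give player $i$ a uniform sign $\xi$ at step 1. At step 2, reset its sign to $+1$, and draw each other sign $j$ independently with mean $\Lambda_{ji}\xi$. This transition satisfies Assumption 2. Run the sign chain from step 2, and place the bet at step 2.

Let $m^\pm$ be the mean vectors at step 2 given $\xi=\pm1$. Every point between them satisfies $|m|\le G\mathbf e_i$. By Lemma 9, an informed player who bets $w=\xi$ gains
$$\tfrac18\big(f_{H-2}(m^+)-f_{H-2}(m^-)\big)\ge\tfrac1{24}(\Lambda G^{H-2}\Lambda)_{ii}.$$
Since $G^{H-1}=I+\sum_{t=0}^{H-2}G^t\Lambda$ and $\Lambda_{ii}=0$, we have $a_i\le H(\Lambda G^{H-2}\Lambda)_{ii}$. The gap is at least $\rho/(48H)$. ∎

## Appendix C. Proof of Theorem 3

Let $g=1+(N-1)\lambda$. This is the spectral norm of $G$, so $\rho\le\lambda\sqrt N g^{H-1}$.

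### C.1 Helper Lemma

Start with a set containing one player. In each round, every member contacts every other player independently with probability $\lambda$, and all contacted players join the set. Let $C_t$ be its size after $t$ rounds. The next lemma is proved in Appendix H.

**Lemma 10.** *For $N\ge4$, $\ \mathbb P\big(C_t\ge\min\{g^t,N\}/16\big)\ge1/32$.*

### C.2 Proof of the Theorem

Let $k=\max\{1,256b\}\le N/2$. Let $n$ be the largest odd integer not exceeding $N/(2k)$, so that $n\ge N/(6k)$. Give independent uniform signs to $k$ disjoint groups of $n$ players. Let $D_l$ be half the sum of the signs in group $l$. Choose $k$ further players, the *bettors*, with deterministic initial states.

Each player also carries a set of labels from $[k]\times\{\pm\}$. In the first transition, it acquires each label $(l,\pm)$ independently with probability $\min\{1,\lambda(\pm D_l)_+\}$. One sign flip changes these probabilities by at most $\lambda$ in total. In each later transition, it contacts each other player independently with probability $\lambda$ and adds that player's labels to its own. All transitions therefore satisfy Assumption 2.

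Bettor $l$ stores its first action $w_l\in\{\pm1\}$. Let $\mathcal L$ be the label set that it would hold after one further transition from step $H$. Its reward at step $H$ is the expectation, given $z_H$, of
$$\tfrac12+\tfrac12w_l\big(\mathbf 1\{(l,+)\in\mathcal L\}-\mathbf 1\{(l,-)\in\mathcal L\}\big).$$
This quantity lies in $[0,1]$, so the reward also has influences at most $\lambda$. All other rewards are zero.

Tracing contacts backwards shows that, given the signs, the bettor's expected reward is $\frac12+\frac12w_l\sigma_l\,q(|D_l|)$, where
$$\sigma_l=\mathrm{sign}(D_l),\qquad q(v)=1-\mathbb E\big(1-\min\{1,\lambda v\}\big)^{C_{H-1}}.$$
An informed bettor chooses $w_l=\sigma_l$. With $\chi_l=\mathbf 1\{|D_l|\ge\sqrt n/4\}$, the average gap of the bettors is therefore at least
$$\frac{q(\sqrt n/4)}{2k}\;\mathbb E\sum_l\chi_l(1-w_l\sigma_l).$$

Since $\mathbb ED_l^4\le3(\mathbb ED_l^2)^2$, the Paley–Zygmund inequality gives $\mathbb E\chi_l\ge3/16$. Condition on the magnitudes $|D_l|$ and on the randomness of the profile. The $\sigma_l$ remain independent and uniform, while $w$ ranges over at most $2^b$ vectors. The maximal inequality for sub-Gaussian variables gives
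$$\mathbb E\sum_l\chi_lw_l\sigma_l\le\sqrt{2kb\ln2}\le\frac{3k}{32}.$$
Some bettor thus has gap at least $\frac3{64}q(\sqrt n/4)$.

Finally, Lemma 10 and $1-\exp(-v)\ge\frac12\min\{1,v\}$ give
$$q(\sqrt n/4)\ge\frac1{64}\min\Big\{1,\frac{\lambda\sqrt n\min\{g^{H-1},N\}}{64}\Big\}.$$
The theorem follows because $\lambda N\ge1$ and $\lambda\sqrt n\,g^{H-1}\ge\rho/\sqrt{6k}$. ∎

## Appendix D. Proof of Lemma 6

Change coordinate $k$ of $z$. The $j$-th factor of $K_h$ changes in total variation by at most $\Lambda_{jk}$ if $j\ne k$, and by at most $1$ if $j=k$. Couple the factors optimally and independently. The expectation of $f$ changes by at most $\sum_{j\ne i}c_jG_{jk}\le(cG)_k$. ∎

## Appendix E. Proof of Lemma 7

Use backward induction, and change coordinate $j$ of $y$ in (3). The reward changes by at most $\Lambda_{ij}$. The change in $P_{i,h}$ contributes at most $(H-h)\Lambda_{ij}$, because $V_{h+1}\in[0,H-h]$. The bracketed term changes by at most $(c_{h+1}G)_j$, by Lemma 6. Maxima and fixed averages over $u$ preserve these bounds.

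With $m=H-h+1$, we have $c_h=\sum_{s=0}^{m-1}(m-s)\Lambda_iG^s$. By (1), $\|c_hG^t\|_2\le\frac12m(m+1)\rho_i$ for $t\le h-1$. Hence
$$\sum_h\kappa_h\le\sqrt H\,\frac{H(H+1)(H+2)}6\,\rho_i\le H^{7/2}\rho_i .\qquad∎$$

## Appendix F. Proof of Lemma 8

Reveal $Y_1,\dots,Y_h$ in order, one coordinate at a time. Consider the moment when coordinate $j$ of $Y_t$ is revealed, and fix everything revealed earlier. Let $\phi_f(v)$ be the conditional expectation of $f(Y_h)$ if that coordinate equals $v$.

If $f$ is $c$-Lipschitz, Lemma 6 shows that $\mathbb E[f(Y_h)\mid Y_t]$ is $cG^{h-t}$-Lipschitz. The coordinates of $Y_t$ are independent given the earlier steps. Therefore
$$|\phi_f(v)-\phi_f(v')|\le(cG^{h-t})_j.\tag{4}$$

(a) Applying Hoeffding's lemma to each martingale increment gives
$$\mathbb E\exp\big(s(f(Y_h)-\mathbb Ef(Y_h))\big)\le\exp\big(s^2\|c\|_{(h)}^2/8\big).$$
Thus $\mathbb E\max_u(f_u-\mathbb Ef_u)\le(\ln A)/s+s\|c\|_{(h)}^2/8$ for all $s>0$. Optimising $s$ proves the upper bound. The lower bound is Jensen's inequality.

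(b) Let $p_v(x)$ and $W_v(x)$ be the conditional expectations $\phi(v)$ of $p(x\mid Y_h)$ and $W(x,Y_h)$. For each set $E$, the function $p(E\mid\cdot)$ is $b$-Lipschitz. Applying (4) to these functions and to $W(x,\cdot)$ gives
$$\sum_x|p_v(x)-p_{v'}(x)|\le2(bG^{h-t})_j,\qquad\max_x|W_v(x)-W_{v'}(x)|\le(cG^{h-t})_j.$$
Martingale increments at different moments are orthogonal. The sum of covariances therefore equals
$$\sum_{t,j}\tfrac12\,\mathbb E\sum_x\big(p_v(x)-p_{v'}(x)\big)\big(W_v(x)-W_{v'}(x)\big),$$
where $v,v'$ are conditionally independent copies of the coordinate being revealed. Its absolute value is at most $\sum_{t,j}(bG^{h-t})_j(cG^{h-t})_j$. The Cauchy–Schwarz inequality completes the proof. ∎

## Appendix G. Proof of Lemma 9

Fix a vertex $x$ and an index $k$. Let $M^\pm$ be the values of $M$ when $x_k$ is set to $\pm1$. Then
$$\partial_kTf(x)=\sum_j\Delta_j\int_0^1\partial_jf\big(M^-+v(M^+-M^-)\big)\,dv,\qquad\Delta_j=\frac{M_j^+-M_j^-}2.\tag{5}$$
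Since $\Lambda_{jk}\le\rho$, no clipping occurs in coordinate $j$ when $|F_j(x)|+2\rho\le\tau$. Hence
$$B_{jk}\Big(1-\frac{|F_j(x)|+2\rho}\tau\Big)_+\le\Delta_j\le B_{jk}.\tag{6}$$

It follows that $T$ preserves nonnegativity of partial derivatives. If $|\partial_jf|\le b_j$ for all $j$, then also:

(i) $|\partial_kTf|\le(bB)_k$;

(ii) on the segment in (5), $f$ differs from $Tf(x)$ by at most $2(bB)_k$.

For (ii), note that $M(x)$ is an endpoint of the segment. Since $B\le G$, the first assertion of the lemma follows from (i).

Let $\Psi_t$ be the convex hull of the functions $\sum_{s=0}^tT^s|F_{j_s}|$, over all choices of $j_0,\dots,j_t$. Here $|F_j|$ is defined on vertices and extended multilinearly. We claim that, for each $t\le H-1$ and each $k$, some $\psi\in\Psi_t$ satisfies
$$\partial_kf_t\ge(\Lambda_iB^t)_k\Big(1-\frac{\psi+(t+1)(t+2)\rho}\tau\Big)\quad\text{on }[-1,1]^N.\tag{7}$$
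Both sides are multilinear, so it suffices to check vertices. For $t=0$, take $\psi=|F_i|$ and argue as for (6).

Suppose (7) holds at $t\le H-2$, with $\psi_j$ for index $j$. By (i), the partial derivatives of $T^s|F_l|$ are bounded in absolute value by $\Lambda_lB^s$. By (ii) and (1), $\psi_j\le T\psi_j(x)+2(t+1)\rho$ on the segment in (5). For $f=f_t$, the $j$-th integral in (5) is nonnegative, and is therefore at least
$$(\Lambda_iB^t)_j\Big(1-\frac{T\psi_j(x)+(t+1)(t+4)\rho}\tau\Big)_+.$$
Combine this with (6) and the inequality $(1-v)_+(1-v')_+\ge1-v-v'$ for $v,v'\ge0$. We obtain
$$\partial_kf_{t+1}(x)\ge\sum_j(\Lambda_iB^t)_jB_{jk}\Big(1-\frac{|F_j(x)|+T\psi_j(x)+(t+2)(t+3)\rho}\tau\Big).$$
The weights sum to $(\Lambda_iB^{t+1})_k$, and $|F_j|+T\psi_j\in\Psi_{t+1}$. This proves (7).

It remains to bound $\psi(m)$. Start the sign chain at a uniform vertex $X_0$. By symmetry, $\mathbb EF_j(X_s)=0$. Revealing coordinates as in Appendix F and using (i) gives
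$$\mathrm{Var}\,F_j(X_s)\le\sum_{r=0}^s\|\Lambda_jB^r\|_2^2\le H\rho^2\qquad(s\le H-1).$$
Hence $\psi(0)\le H^{3/2}\rho$. If $|m|\le G^{H-1-t}\mathbf e_i$, then between $0$ and $m$ each term $T^s|F_j|$ changes by at most $\Lambda_jB^sG^{H-1-t}\mathbf e_i\le\rho$. Therefore
$$\frac{\psi(m)+(t+1)(t+2)\rho}\tau\le H\big(H^{3/2}+H+2H^2\big)\rho\le4H^3\rho\le\frac12 .$$
Finally, $B^t\ge(1-1/H)^tG^t\ge G^t/3$ for $t\le H-1$. Substituting in (7) proves the lemma. ∎

## Appendix H. Proof of Lemma 10

The case $t=0$ is immediate. The variable $C_t$ is stochastically increasing in $\lambda$. By decreasing $\lambda$ if necessary, it suffices to show that $\mathbb P(C_t\ge g^t/4)\ge1/32$ whenever $g^t\le N/4$. This is trivial if $g=1$, so let $g>1$.

Counting contacts with multiplicity gives $\mathbb EC_s\le g^s$ and $\mathbb E[C_{s+1}^2\mid C_s]\le g^2C_s^2+(g-1)C_s$. Summing a geometric series yields $\mathbb EC_s^2\le2g^{2s}$. In the other direction,
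$$\mathbb E[C_{s+1}\mid C_s=v]=v+(N-v)\big(1-(1-\lambda)^v\big)\ge gv-\lambda gv^2.$$
Consequently,
$$\frac{\mathbb EC_t}{g^t}\ge1-2\lambda\sum_{s<t}g^s=1-\frac{2(g^t-1)}{N-1}\ge\frac12 .$$
The Paley–Zygmund inequality gives the claim. ∎

## Appendix I. Proof of Corollary 4

(a) Let $w_j=L_k/N_k$ for $j$ in class $k$. Every row of $\Lambda$ is at most $w$, and $\sum_jw_j=L$. Thus $wG\le(1+L)w$, and $\Lambda_iG^{H-1}\le(1+L)^{H-1}w$.

(b) Let $g=1+(N-1)\lambda$. The row $\Lambda_iG^{H-1}$ sums to $(N-1)\lambda g^{H-1}$, and $G$ has spectral norm $g$. Hence $\rho=\Theta(\lambda\sqrt Ng^{H-1})$. This tends to zero exactly when $(N\lambda)^H=o(\sqrt N)$. Apply (2).

(c) Split $\Lambda_i$ into its constant part, of norm $L/\sqrt N$, and an orthogonal part, of norm at most $L/\sqrt d$. The matrix $G$ multiplies the first by $1+L$. It preserves the orthogonal complement of the constants and has norm at most $1+L\beta$ there. ∎

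## Appendix J. Proof of Theorem 5

An order statistic of finitely many continuous functions is continuous. The profile in step 1 therefore exists by the Kakutani argument of Appendix A.

Each average in step 2 consists of $n$ conditionally independent terms in $[0,H]$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$, all averages in the first $R$ rounds are within $\alpha/H$ of their conditional means. Backward induction then gives $\|\hat Q-\bar Q^*(\pi)\|_\infty\le\alpha$ for the true game. In particular, the true game is never discarded.

If the test in step 3 fails, some median is more than $\alpha$ from its estimate. Every model whose entry is at or beyond that median is discarded, so at least half of the models are removed. The algorithm therefore stops within $R$ rounds.

When it stops, $\tilde Q(\pi)$ is within $2\alpha$ of the true $\bar Q^*(\pi)$. Every action played by $\pi$ is then $4\alpha$-optimal in the averaged MDP, so $\overline{\mathrm{Gap}}_i(\pi)\le4H\alpha=\epsilon$. Theorem 1 gives the stated gap. Each round uses at most $NHSAn$ samples, and each sample costs at most $H+1$ calls. ∎
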